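# Calibrated Bayesian causal discovery under equal error variances by an optimal reduction to Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncertainty quantification for a linear acyclic structural equation model (SEM) whose independent errors have equal variances and otherwise unknown laws. A posterior built on a Gaussian working model is known to select the true directed acyclic graph (DAG) consistently. We show that its probabilities can nevertheless be badly wrong: for every common error law with infinite fourth moment, it can become certain of a randomly oriented graph, at a signal strength where Gaussian data would reveal the truth.

We then prove that Gaussian errors are least favourable in the sense of Le Cam. An explicit randomised transformation, which does not know the graph, the coefficients or the error laws, turns $n$ observations into $\lfloor\rho n\rfloor$ observations of the same SEM with Gaussian errors. Its total variation error vanishes uniformly over all DAGs and coefficients. It works for every $\rho<\rho^*$, where $\rho^*\ge1$ is an explicit function of the Fisher informations of the errors, and no transformation works for $\rho>\rho^*$. Only second moments are needed. Consequently, Gaussian posteriors computed from the transformed data are asymptotically calibrated for every prior, and Gaussian tests and confidence sets retain their guarantees.

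## 1 Introduction

Causal discovery seeks to infer from observational data which variables act on which. The data often leave some of these relations in doubt, so a method must also report how sure it is. This is a principal reason for using Bayesian structure learning, which assigns a probability to each causal statement (Heckerman et al., 1995; Friedman and Koller, 2003).

A linear SEM identifies its DAG when the errors are non-Gaussian (Shimizu et al., 2006) or have equal variances (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014; Chen et al., 2019). Under the latter assumption, Chaudhuri, Ni and Bhattacharya (2025), henceforth CNB, proved that a Gaussian working model with $g$-priors is consistent for all error laws with finite variance. See Chaudhuri, Bhattacharya, Sarkar and Ni (2025) for related theory under misspecification. Consistency describes a fixed SEM once no uncertainty remains. It does not tell us whether statements given probability $0.99$ are true $99\%$ of the time.

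Finer guarantees under equal variances rely on Gaussian or sub-Gaussian errors. They include the sample complexity bounds of Gao et al. (2022) and Daskalakis et al. (2025), and the confidence sets for causal effects of Strieder and Drton (2023). There is an evident obstacle to extending them. Directions are identified by comparing variances, such comparisons are sensitive to kurtosis (Box, 1953), and sample variances may converge arbitrarily slowly when only second moments exist. Sandwich corrections of misspecified posteriors (Müller, 2013) would require fourth moments here.

We show that this obstacle defeats the Gaussian working posterior, but that it can be removed entirely. Theorem 1 establishes the failure. Theorem 2, our main result, reduces the model with arbitrary error laws to the Gaussian model and determines exactly how many Gaussian observations can be obtained. The answer is never less than one per original observation. The reason is that acyclicity fixes the scale of each non-Gaussian error to second order, so variances that are hard to estimate need never be estimated. Corollary 1 deduces calibration for every prior. To our knowledge, no such reduction was previously available for a causal model with unknown graph.

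Several ingredients are borrowed. From independent component analysis we take the Hessian of the log characteristic function (Yeredor, 2000), joint diagonalisation (Cardoso and Souloumiac, 1993), and the pairwise score equations and their information matrix (Cardoso, 1998; Chen and Bickel, 2006). Learning a score function from residuals is the idea of adaptive estimation (Bickel, 1982). Adding noise to turn weak convergence into total variation convergence is a standard device in the comparison of experiments (Le Cam, 1986).

**Notations.** Let $[p]=\{1,\dots,p\}$, with $p\ge2$ fixed, and let $\Gamma^p$ be the set of DAGs on $[p]$. A DAG $\gamma$ has parent sets $\mathrm{pa}^\gamma(j)$ and $|\gamma|$ edges. It is *complete* if all pairs of nodes are adjacent. Let $\mathcal B$ be the set of $p\times p$ matrices $B$ for which the edges $\{k\to j:B_{jk}\ne0\}$ form a DAG. We write $\mathbb P_n$ for the sample average, $\mathrm{TV}$ for total variation distance, and $\Rightarrow$ for weak convergence. Other limits of random quantities are in probability. Matrix norms are Frobenius norms.

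## 2 Structural causal model

The data $D_n$ consist of $n$ independent copies of a vector $X$ satisfying

$$X=BX+\sigma\epsilon,\qquad B\in\mathcal B,\quad \sigma>0,\quad \epsilon_j\overset{\rm ind}{\sim}F_j, \tag{1}$$

where each $F_j$ has mean zero and variance one. Let $\gamma^*$ be the DAG of $B$, and put

$$F=(F_1,\dots,F_p),\qquad M=(I_p-B)^{-1},\qquad \hat\Sigma=\mathbb P_nXX^{\rm T},\qquad S=\mathbb P_n\epsilon\epsilon^{\rm T}.$$

Let $\kappa_j\in[1,\infty]$ be the fourth moment of $F_j$. Its Fisher information is $\mathcal I_j=\int f_j'^2/f_j$ if it has an absolutely continuous density $f_j$, and $\mathcal I_j=\infty$ otherwise. Recall that $\mathcal I_j\ge1$, with equality only for the Gaussian law.

Let $r_j^\gamma$ be the mean squared residual in the least-squares regression of $X_j$ on $X_{\mathrm{pa}^\gamma(j)}$, and let $R_n^\gamma=\sum_jr_j^\gamma$. By Lemma 1 of CNB, their posterior with $g=n$ is

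$$\pi(\gamma\mid D_n)\propto\pi(\gamma)\,(\operatorname{tr}\hat\Sigma+nR_n^\gamma)^{-np/2}(1+n)^{-|\gamma|/2}. \tag{2}$$

We take $\pi(\cdot)$ to be any fixed positive prior on $\Gamma^p$.

**Example 1.** Let $p=2$, $\sigma=1$ and $X_2=hn^{-1/4}X_1+\epsilon_2$ with $h\neq0$. Suppose both errors have fourth moment $\kappa\in(1,\infty)$. We have

$$R_n^{2\to1}-R_n^{1\to2}=\frac{\hat\Sigma_{12}^2(\hat\Sigma_{22}-\hat\Sigma_{11})}{\hat\Sigma_{11}\hat\Sigma_{22}},$$

where $\sqrt n\,\hat\Sigma_{12}^2\to h^2$ and $\sqrt n(\hat\Sigma_{22}-\hat\Sigma_{11})\Rightarrow{\rm N}(h^2,2\kappa-2)$. Hence the log Bayes factor $L$ for $1\to2$ against $2\to1$ converges in law to ${\rm N}(\mu,(\kappa-1)\mu)$, with $\mu=h^4/2$. Under the reversed model the limiting mean is $-\mu$.

If the two directions are equally likely a priori, the correct log odds given $L$ are therefore $2L/(\kappa-1)$ in the limit. The reported odds are right only when $\kappa=3$.

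Without fourth moments, the reported directions can be unrelated to the true ones.

**Theorem 1.** *Let $F_0$ have mean zero, variance one and infinite fourth moment. There is a sequence $b_n\to0$ with $nb_n^4\to\infty$ such that the following holds for every DAG $\gamma^*$, when $\sigma=1$ and all its edge coefficients equal $b_n$.*

*(i) If all errors are Gaussian, then $\pi(\gamma^*\mid D_n)\to1$.*

*(ii) If all errors have law $F_0$, then $\pi(\gamma_n^\circ\mid D_n)\to1$. Here $\gamma_n^\circ$ has the skeleton of $\gamma^*$, with each edge directed towards the endpoint having the larger $S_{jj}$, ties being broken by a random ordering.*

The proof is in Appendix A. The ranking of $S_{11},\dots,S_{pp}$ is uniformly distributed and does not involve $\gamma^*$. For complete $\gamma^*$, the posterior thus becomes certain of a wrong graph with probability tending to $1-1/p!$.

Overconfident choice among equally misspecified models is a known phenomenon (Yang and Zhu, 2018; Huggins and Miller, 2023). Here the covariance model is exactly right, and the signal is strong enough for consistency under Gaussian errors.

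## 3 Proposed method

Fix $\rho>0$ and put $N=\lfloor\rho n\rfloor$. We transform $D_n$ into a dataset $D_N^\dagger$ in three steps. All auxiliary random draws are independent. If a step is undefined, the method returns the zero matrix.

**Step 1: choose an ordering.** For each complete DAG $\gamma$, let $A^\gamma X$ be the vector of least-squares residuals, and put $e^\gamma=\operatorname{diag}(r^\gamma)^{-1/2}A^\gamma X$. Then $\mathbb P_ne^\gamma e^{\gamma\rm T}=I_p$. The function $\phi_n^\gamma(t)=\mathbb P_n\exp(\mathrm i\,t^{\rm T}e^\gamma)$ therefore has real part at least $1/2$ on the unit ball. Define

$$\Psi_n^\gamma=\int_{\|t\|\le1}\sum_{j\ne k}\big|\partial_j\partial_k\log\phi_n^\gamma(t)\big|^2dt .$$

Choose a complete DAG $\hat\gamma$ minimising

$$R_n^\gamma/(\det\hat\Sigma)^{1/p}+\Psi_n^\gamma, \tag{3}$$

and write $A$, $r$ and $e$ for the corresponding quantities. The first term favours equal residual variances, and the second favours independent residuals.

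**Step 2: compute a correction.** We construct a symmetric matrix $C$ and numbers $\tau_{jk}<1/\rho$.

*(a) The case $\rho<1$.* Put $\hat\kappa_j=\mathbb P_ne_j^4$ and $w_j=\max\{0,1-|\hat\kappa_j-3|\}$, so that $w_j^2(\hat\kappa_j-1)\le2$. Let $P$ be the orthogonal projection onto the span of $w$. Draw $Z,Z'\sim{\rm N}(0,I_p)$, and set

$$y_j=w_j\sqrt n\log r_j+\{2-w_j^2(\hat\kappa_j-1)\}^{1/2}Z_j,$$

$$C=\operatorname{diag}\{(I_p-P)y+\sqrt2\,PZ'\},\qquad \tau_{jk}=1\ \text{ for all }j,k .$$

*(b) The case $\rho\ge1$.* Fix a countable set of smooth compactly supported functions that is dense in $C_c^1(\mathbb R)$ for the norm $\|g\|_\infty+\|g'\|_\infty$. List its $p$-tuples so that each appears infinitely often. For a tuple $(g_1,\dots,g_p)$, put

$$\hat\alpha_j=\mathbb P_n\{g_j'(e_j)-e_jg_j(e_j)\},\qquad \hat g_j=g_j(e_j)-\mathbb P_ng_j(e_j)-e_j\,\mathbb P_n\{e_jg_j(e_j)\},$$

$$\hat v_j=\frac{\mathbb P_n\hat g_j^2}{\hat\alpha_j^2},\qquad \tau_{jk}=\frac{\hat v_j+\hat v_k}{1+\hat v_j+\hat v_k}\quad(j\ne k).$$

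Draw $U$ uniformly from $(0,1)$. Use the tuple with the smallest index $m\le n$ for which $\min_j\hat\alpha_j>U/m$ and $\max_{j\ne k}\tau_{jk}<1/\rho-U/m$. Set $C_{jj}=\tau_{jj}=0$ and

$$C_{jk}=(1-\tau_{jk})\sqrt n\;\mathbb P_n\big(\hat g_je_k/\hat\alpha_j+\hat g_ke_j/\hat\alpha_k\big)\quad(j\ne k).$$

**Step 3: generate the data.** Draw a symmetric matrix $\Xi$ whose entries for $j\le k$ are independent centred Gaussians with variances $(1+1_{j=k})(1/\rho-\tau_{jk})$. Set

$$\Sigma^\dagger=A^{-1}\{I_p+n^{-1/2}(C+\Xi)\}A^{-\rm T}.$$

Let $D_N^\dagger$ consist of the rows of $\sqrt N\,O(\Sigma^\dagger)^{1/2}$, where $O$ is a uniformly random $N\times p$ matrix with orthonormal columns. Its sample second moment matrix is $\Sigma^\dagger$, so closed forms such as (2) apply directly.

The output does not depend on $\sigma$, since $(I_p-P)w=0$.

To state results uniformly in the error laws, write $F^{(n)}\to F$ if every $F_j^{(n)}$ converges weakly to $F_j$ and its fourth moment converges to $\kappa_j$ in $[1,\infty]$. All laws, including the limits, have mean zero and variance one. The following lemma explains why the method works.

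**Lemma 1.** *Consider any sequence of models (1) with $B=B_n\in\mathcal B$, $\sigma=1$ and $F^{(n)}\to F$. Put $T=AM$ and $J=\{j:F_j\ne{\rm N}(0,1)\}$. Then:*

*(i) $T\to I_p$, and for $k\in J$ the $k$th row and column of $T-I_p$ are $O_p(n^{-1/2})$;*

*(ii) $r_k=S_{kk}+O_p(n^{-1})$ for $k\in J$, and $r_k=1+O_p(n^{-1/2})$ for $k\notin J$;*

*(iii) $\sqrt n(T^{-1}T^{-\rm T}-I_p)=\sqrt n\{S-\operatorname{diag}(r)\}+o_p(1)$.*

The proof is in Appendix B. It applies the determinant invariance used by CNB to every initial segment of the fitted ordering. By (ii), the sample variances of the non-Gaussian errors cancel in (iii), however slowly they converge.

## 4 Calibrated DAG selection

Let $\mathsf G_B^N$ be the law of $N$ observations from (1) with Gaussian errors and $\sigma=1$. With the conventions $1/0=\infty$ and $1/\infty=0$, define

$$\rho^*(F)=1+\min_{j\ne k}\Big(\frac1{\mathcal I_j-1}+\frac1{\mathcal I_k-1}\Big)^{-1}\in[1,\infty].$$

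Thus $\rho^*=1$ exactly when some error is Gaussian. For identically distributed errors, $\rho^*=(1+\mathcal I_1)/2$.

Call a set $\mathcal F$ of tuples of error laws *compact* if every sequence in it has a subsequence converging, in the above sense, to a member of it. Every singleton is compact. So is the set of all tuples whose fifth absolute moments are at most a given constant, and the set of tuples of standardised Student laws with degrees of freedom in $[3,\infty]$.

**Theorem 2.** *Let $\rho>0$ and $N=\lfloor\rho n\rfloor$.*

*(i) Let $\mathcal F$ be compact, with $\rho<\rho^*(F)$ for every $F\in\mathcal F$. This last condition is automatic if $\rho<1$. Then the method of Section 3 satisfies*

$$\eta_n:=\sup_{F\in\mathcal F}\ \sup_{B\in\mathcal B,\ \sigma>0}\mathrm{TV}\big(\text{law of }D_N^\dagger,\ \mathsf G_B^N\big)\longrightarrow0 .$$

*(ii) If $\rho>\rho^*(F)$, then every sequence of randomised transformations $K_n$, even one that knows $F$ and $\sigma$, satisfies*

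$$\liminf_{n\to\infty}\ \sup_{B\in\mathcal B}\mathrm{TV}\big(\text{law of }K_n(D_n),\ \mathsf G_B^N\big)>0 .$$

The proof is in Appendix C. Part (i) requires no faithfulness, no upper or lower bounds on the coefficients, and no error densities.

For a prior $\Pi$ on $\mathcal B$, the Gaussian working model with Jeffreys' prior on the common variance gives the posterior

$$\Pi(dB\mid D_N^\dagger)\propto\big[\operatorname{tr}\{(I_p-B)\Sigma^\dagger(I_p-B)^{\rm T}\}\big]^{-Np/2}\,\Pi(dB). \tag{4}$$

**Corollary 1.** *Assume the conditions of Theorem 2(i), and let $F\in\mathcal F$ and $N\geq p$.*

*(i) Let $B$ be drawn from any prior $\Pi$, which may depend on $n$. For any measurable $\mathcal A\subset\mathcal B$, the reported probability $q=\Pi(\mathcal A\mid D_N^\dagger)$ satisfies*

$$\mathsf E\,\big|\mathsf P(B\in\mathcal A\mid q)-q\big|\le2\eta_n .$$

*(ii) For every decision rule, every loss with values in $[0,1]$ and every $B$, the risk of the rule applied to $D_N^\dagger$ is within $\eta_n$ of its risk under $\mathsf G_B^N$.*

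*(iii) In the setting of Theorem 1(ii), the posterior (2) computed from $D_N^\dagger$ concentrates on $\gamma^*$.*

Part (i) covers statements about edges, directions, ancestry and effect sizes. By part (ii), the split likelihood ratio confidence sets of Strieder and Drton (2023), which have finite-sample coverage under Gaussian errors, become asymptotically valid uniformly in $B$ for all error laws with finite variance.

Three remarks delimit the theorem.

First, it is not a general fact about covariance models. The Fisher information for the log scale of a Student $t_3$ variable is $1$, against $2$ for a Gaussian. Independent $t_3$ coordinates with unknown scales can therefore yield at most half as many Gaussian observations. In model (1) the same errors give $\rho^*=3/2$.

Second, uniformity over all error laws is impossible, by the argument of Bahadur and Savage (1956). Symmetric atoms of total mass $n^{-2}$ can raise the variance of a ${\rm N}(0,3/4)$ error to one while going unobserved. The models $X_2=X_1/2+\epsilon_2$ and $X_1=X_2/2+\epsilon_1$ can then produce asymptotically identical data, although their Gaussian versions are asymptotically singular.

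Third, $\rho^*$ need not be known. Any $\rho<1$ is valid for every $F$, and calibration then costs only the fraction $1-\rho$ of the sample.

## 5 Numerical illustration

The table gives limiting values for identically distributed errors. They are computed from the formulas above, without simulation. The fourth column is the true probability of a direction to which the uncorrected posterior assigns $0.99$ in Example 1.

| Error law | $\kappa$ | $\mathcal I$ | True probability | $\rho^*$ |
|---|---|---|---|---|
| Uniform | $1.8$ | $\infty$ | $0.99999$ | $\infty$ |
| Gaussian | $3$ | $1$ | $0.99$ | $1$ |
| Logistic | $4.2$ | $\pi^2/9$ | $0.95$ | $1.048$ |
| Laplace | $6$ | $2$ | $0.86$ | $1.5$ |
| Student $t_5$ | $9$ | $1.25$ | $0.76$ | $1.125$ |
| Student $t_3$ | $\infty$ | $2$ | see Theorem 1 | $1.5$ |

For Laplace errors, repairing Example 1 by tempering treats $n$ observations as $0.4n$ Gaussian ones. Theorem 2 extracts almost $1.5n$.

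## 6 Discussion

Under equal error variances, the Gaussian working posterior is consistent but generally miscalibrated. After the transformation of Section 3, Gaussian decision theory for the graph and its coefficients applies to all error laws with finite variance, at the optimal conversion rate $\rho^*$.

The results are asymptotic with $p$ fixed, and the method is randomised and enumerates orderings. Finite-sample bounds and efficient algorithms for growing $p$ are natural next problems. The reduction also discards information with no Gaussian counterpart, since non-Gaussianity can orient edges much weaker than $n^{-1/4}$. It would be valuable to retain this information while remaining calibrated near Gaussian laws.

## Appendix A. Proof of Theorem 1

**Choice of $b_n$.** Under $F_0$, the variable $\epsilon_1^2-\epsilon_2^2$ is symmetric with infinite variance. Let $\chi$ be its characteristic function. For $t\ne0$, Fatou's lemma gives $n\{1-\chi(t/\sqrt n)\}\to\infty$, so $\chi(t/\sqrt n)^n\to0$. Integrating against the standard normal density gives

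$$\mathsf E\exp\{-n(S_{11}-S_{22})^2/2\}\to0 .$$

Hence $\sqrt n|S_{11}-S_{22}|\to\infty$. Choose $b=b_n>0$ with $nb^4\to\infty$ so slowly that $nb^4=o(\log n)$ and, under $F_0$,

$$|S_{jj}-S_{kk}|/b^2\to\infty\qquad(j\ne k). \tag{5}$$

**Expansion of the scores.** In both parts of the theorem, $S\to I_p$ and its off-diagonal entries are $O_p(n^{-1/2})=o_p(b^2)$. Write $j\sim k$ for adjacency in $\gamma^*$. We have $\hat\Sigma=MSM^{\rm T}$, where $M=I_p+B+O(b^2)$ has unit diagonal. Thus

$$\hat\Sigma_{jj}=S_{jj}+b^2|\mathrm{pa}^{\gamma^*}(j)|+o_p(b^2).$$

For $j\ne k$, we have $\hat\Sigma_{jk}=b+o_p(b)$ if $j\sim k$, and $\hat\Sigma_{jk}=O_p(b^2)$ otherwise. Expanding the inverse Gram matrix of the parents about its diagonal gives

$$r_j^\gamma=\hat\Sigma_{jj}-\sum_k\frac{\hat\Sigma_{jk}^2}{\hat\Sigma_{kk}}+\sum_{k\ne l}\frac{\hat\Sigma_{jk}\hat\Sigma_{kl}\hat\Sigma_{lj}}{\hat\Sigma_{kk}\hat\Sigma_{ll}}+O_p(b^4), \tag{6}$$

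where $k,l$ range over $\mathrm{pa}^\gamma(j)$. Terms of the first sum with $j\not\sim k$ are $O_p(b^4)$. So are terms of the second sum for which $\{j,k,l\}$ is not a triangle of the true skeleton.

By (2) and the mean value theorem,

$$\log\frac{\pi(\gamma'\mid D_n)}{\pi(\gamma\mid D_n)}=\Big\{\frac12+o_p(1)\Big\}n(R_n^\gamma-R_n^{\gamma'})+\frac{|\gamma|-|\gamma'|}2\log(1+n)+O(1). \tag{7}$$

If $\gamma$ contains exactly $m$ of the true adjacencies, (6) gives $R_n^\gamma=\operatorname{tr}\hat\Sigma-mb^2+o_p(b^2)$. Since $nb^2/\log n\to\infty$, graphs missing a true adjacency have vanishing posterior mass. From now on, $\gamma$ contains every true adjacency.

**Part (i).** If $\gamma$ strictly contains $\gamma^*$, then (6) gives $n(R_n^\gamma-R_n^{\gamma^*})=O_p(nb^4)=o_p(\log n)$. So (7), with $\gamma'=\gamma^*$, tends to infinity.

Suppose instead that $\gamma$ reverses a true edge. Let $m_j$ count the true adjacencies that $\gamma$ directs into $j$, and put $d_j=|\mathrm{pa}^{\gamma^*}(j)|-m_j$. Numbering the nodes in a true causal order gives $\sum_jjd_j>0$, so some integer $d_j$ is nonzero. Since $S_{jj}=1+o_p(b^2)$, we have $r_j^\gamma=1+d_jb^2+o_p(b^2)$.

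Put $\ell(x)=x-1-\log x$. Hadamard's inequality for the residual Gram matrix gives $\prod_jr_j^\gamma\ge\det\hat\Sigma=\det S$. Therefore

$$R_n^\gamma\ge p+\log\det S+\sum_j\ell(r_j^\gamma)\ge\operatorname{tr}S-O_p(n^{-1})+\{1/2+o_p(1)\}b^4 .$$

Since $R_n^{\gamma^*}\le\operatorname{tr}S$ and $|\gamma|\ge|\gamma^*|$, (7) again tends to infinity. This proves (i), using only $nb^4\to\infty$ and $nb^4=o(\log n)$.

**Part (ii).** Let $\mathcal U$ be the set of true adjacencies oriented differently by $\gamma$ and $\gamma_n^\circ$. By (5), a pair $\{j,k\}\in\mathcal U$ contributes

$$\{1+o_p(1)\}\,b^2|S_{jj}-S_{kk}|$$

to $R_n^\gamma-R_n^{\gamma_n^\circ}$ through the first sum in (6).

A true triangle enters the second sum only at its sink. If its sink is the same in both graphs, its contributions cancel. If its sinks are $j\ne j'$, then $\{j,j'\}\in\mathcal U$, and the contributions differ by $O_p(b^3|S_{jj}-S_{j'j'}|)$. Hence

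$$n(R_n^\gamma-R_n^{\gamma_n^\circ})=\{1+o_p(1)\}\,nb^2\sum_{\{j,k\}\in\mathcal U}|S_{jj}-S_{kk}|+O_p(nb^4).$$

When $\mathcal U$ is nonempty, this diverges by (5), and $|\gamma|\ge|\gamma_n^\circ|$. When $\mathcal U$ is empty and $\gamma\ne\gamma_n^\circ$, it is $o_p(\log n)$, and $|\gamma|>|\gamma_n^\circ|$. In both cases (7), with $\gamma'=\gamma_n^\circ$, tends to infinity. There are finitely many graphs, so (ii) follows. ∎

## Appendix B. Proof of Lemma 1

The convergence $F^{(n)}\to F$ makes the variables $\epsilon_j^2$ uniformly integrable. When $\kappa_j<\infty$, the same holds for $\epsilon_j^4$ for large $n$. Standard limit theorems for triangular arrays then give

$$S\to I_p,\qquad \mathbb P_n\epsilon_j^4\to\kappa_j,\qquad \max_{i\le n}\|\epsilon^{(i)}\|=o_p(\sqrt n),$$

where truncation handles $\kappa_j=\infty$. They also give

$$\sqrt nS_{jk}\Rightarrow{\rm N}(0,1)\quad(j<k),\qquad \sqrt n\log S_{jj}\Rightarrow{\rm N}(0,\kappa_j-1)\quad(\kappa_j<\infty), \tag{8}$$

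jointly and with independent limits, since the underlying summands are uncorrelated. If $S_0$ is the diagonal part of $S$, it follows that

$$S^{\pm1/2}=S_0^{\pm1/2}+O_p(n^{-1/2}),\qquad \log\det S=\sum_j\log S_{jj}+O_p(n^{-1}). \tag{9}$$

For complete $\gamma$, put $T^\gamma=A^\gamma M$. Then $T^\gamma ST^{\gamma\rm T}=\operatorname{diag}(r^\gamma)$, so the matrix

$$Q^\gamma=\operatorname{diag}(r^\gamma)^{-1/2}T^\gamma S^{1/2}$$

is orthogonal, and $e^\gamma=Q^\gamma S^{-1/2}\epsilon$. Define

$$\delta_\gamma^2=\sum_{k\in J}\Big\{1-\max_j(Q_{jk}^\gamma)^2\Big\}.$$

**Lemma 2.** *There is a constant $c>0$ such that $\Psi_n^\gamma\ge c\delta_\gamma^2-O_p(n^{-1})$ for all complete $\gamma$. If $Q^\gamma=I_p+O_p(n^{-1/2})$, then $\Psi_n^\gamma=O_p(n^{-1})$.*

*Proof.* Let $\phi_n(s)=\mathbb P_n\exp(\mathrm i\,s^{\rm T}\epsilon)$, let $\Lambda=-\nabla^2\log\phi_n$, and let $\mathcal E=\{s:s^{\rm T}Ss\le1\}$. On $\mathcal E$ we have $|\phi_n|\ge1/2$. With probability tending to one, $\mathcal E$ lies between the centred balls of radii $1/2$ and $2$. Write $Q=Q^\gamma$, and let "off" denote the off-diagonal part. A change of variables gives

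$$\Psi_n^\gamma=(\det S)^{1/2}\int_{\mathcal E}\big\|\operatorname{off}\{QS^{-1/2}\Lambda(s)S^{-1/2}Q^{\rm T}\}\big\|^2ds .$$

For $k\ne l$,

$$\phi_n^2\Lambda_{kl}=\partial_k\phi_n\,\partial_l\phi_n-\phi_n\,\partial_k\partial_l\phi_n .$$

The population version of the right side vanishes by independence. Each of its four factors is uniformly $O_p(1)$ and is an average of independent terms with second moment one. Each factor therefore deviates from its mean by $O_p(n^{-1/2})$ in $L^2$ of the ball of radius $2$. Thus $\int_{\mathcal E}|\Lambda_{kl}|^2=O_p(n^{-1})$. Also $|\Lambda_{kk}|\le6S_{kk}$ on $\mathcal E$.

Put $\mu_k=\Lambda_{kk}/S_{kk}$. By (9), $S^{-1/2}\Lambda S^{-1/2}$ differs from $\operatorname{diag}(\mu)$ by $O_p(n^{-1/2})$ in $L^2(\mathcal E)$. Orthogonality of $Q$ gives

$$\|\operatorname{off}\{Q\operatorname{diag}(\mu)Q^{\rm T}\}\|^2=\sum_j\sum_{k<l}Q_{jk}^2Q_{jl}^2|\mu_k-\mu_l|^2 .$$

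With $d_{kl}=(\det S)^{1/2}\int_{\mathcal E}|\mu_k-\mu_l|^2=O_p(1)$, we obtain

$$(\Psi_n^\gamma)^{1/2}=\Big(\sum_{k<l}d_{kl}\sum_jQ_{jk}^2Q_{jl}^2\Big)^{1/2}+O_p(n^{-1/2}), \tag{10}$$

uniformly in $Q$. This proves the second assertion.

For $\|s\|\le1/2$, the law of large numbers gives $\mu_k(s)\to\lambda_k(s_k)$, where $-\lambda_k$ is the second derivative of the log characteristic function of $F_k$. Boundedness upgrades this to $L^2$ convergence on that ball. Each $\lambda_k$ is continuous, with $\lambda_k(0)=1$.

If $\lambda_k(s_k)=\lambda_l(s_l)$ throughout the ball, then both functions equal one near zero. The two characteristic functions are then Gaussian near zero, and hence $F_k$ and $F_l$ are Gaussian. So there is $c'>0$ such that, with probability tending to one, $d_{kl}\ge c'$ whenever $k$ or $l$ is in $J$. The sum in (10) is then at least

$$\frac{c'}2\sum_{k\in J}\sum_jQ_{jk}^2(1-Q_{jk}^2)\ge\frac{c'}2\,\delta_\gamma^2 .$$

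This proves the first assertion. ∎

*Proof of Lemma 1.* **Principal minors.** Let $V$ be an initial segment of the ordering of a complete DAG $\gamma$. The rows of $A^\gamma$ indexed by $V$ are supported on $V$, so $T^\gamma_{VV}=A^\gamma_{VV}M_{VV}$. Each factor is unit triangular in some ordering. Therefore

$$\det T^\gamma_{VV}=1. \tag{11}$$

In particular, $\prod_jr_j^\gamma=\det S$. With $\ell(x)=x-1-\log x$, this gives

$$R_n^\gamma=p+\log\det S+\sum_j\ell(r_j^\gamma).$$

**Comparison with a true ordering.** Let $\gamma_0$ be a complete supergraph of $\gamma^*$. In its ordering, $T^{\gamma_0}$ is the unit lower triangular matrix that diagonalises $S$ by congruence. Hence

$$T^{\gamma_0}=I_p+O_p(n^{-1/2}),\qquad r_j^{\gamma_0}=S_{jj}+O_p(n^{-1}),\qquad Q^{\gamma_0}=I_p+O_p(n^{-1/2}).$$

Write $Q=Q^{\hat\gamma}$ and $\delta=\delta_{\hat\gamma}$. Compare (3) at $\hat\gamma$ and $\gamma_0$, using Lemma 2 and $\det\hat\Sigma=\det S\to1$. For some $c>0$,

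$$\sum_j\ell(r_j)+c\delta^2\le\sum_j\ell(S_{jj})+O_p(n^{-1}). \tag{12}$$

The right side tends to zero, so $r_j\to1$ and $T-Q\to0$. By (11), the leading principal minors of $Q$, in the ordering of $\hat\gamma$, tend to one. An orthogonal matrix whose leading principal minors all equal one is the identity: its first diagonal entry is one, which determines its first row and column, and induction applies. Compactness of the orthogonal group now gives $Q\to I_p$ and $T\to I_p$.

**Rates.** Put $\zeta=\delta+n^{-1/2}$ and fix $k\in J$. Since $Q\to I_p$, we have $1-Q_{kk}^2\le\delta^2$ with probability tending to one. The off-diagonal entries in row and column $k$ of $Q$ are then at most $\delta$ in absolute value. By (9), those of $T=\operatorname{diag}(r)^{1/2}QS^{-1/2}$ are $O_p(\zeta)$.

Let $V$ be the set of predecessors of $k$ in $\hat\gamma$. Applying (11) to $V$ and $V\cup\{k\}$ and taking a Schur complement gives

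$$T_{kk}=1+T_{kV}T_{VV}^{-1}T_{Vk}=1+O_p(\zeta^2).$$

Consequently,

$$r_k=(TST^{\rm T})_{kk}=S_{kk}+O_p(\zeta^2).$$

Since $\ell'(1)=0$, it follows that $\ell(r_k)-\ell(S_{kk})=o_p(\zeta^2)$. For $j\notin J$, (8) gives $\ell(S_{jj})=O_p(n^{-1})$. Thus (12) becomes

$$\sum_{j\notin J}\ell(r_j)+c\delta^2\le o_p(\zeta^2)+O_p(n^{-1}).$$

Hence $\zeta=O_p(n^{-1/2})$, and $\ell(r_j)=O_p(n^{-1})$ for $j\notin J$. This proves (i) and (ii).

**Part (iii).** Let $u_j$ be the $j$th coordinate vector and $t_j=T^{-1}u_j$. From $S=T^{-1}\operatorname{diag}(r)T^{-\rm T}$ we get

$$T^{-1}T^{-\rm T}=S+\sum_j(1-r_j)\,t_jt_j^{\rm T},\qquad t_j-u_j=T^{-1}(I_p-T)u_j .$$

For $j\in J$, we have $1-r_j=o_p(1)$ and $t_j-u_j=O_p(n^{-1/2})$. For $j\notin J$, we have $1-r_j=O_p(n^{-1/2})$ and $t_j-u_j=o_p(1)$. In either case, replacing $t_j$ by $u_j$ changes the sum by $o_p(n^{-1/2})$. ∎

## Appendix C. Proof of the Gaussian reduction and calibration

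### Proof of Theorem 2(i)

By compactness and scale invariance, it suffices to treat an arbitrary sequence as in Lemma 1, with limit $F\in\mathcal F$. We have

$$\sqrt n(M^{-1}\Sigma^\dagger M^{-\rm T}-I_p)=Y_n+T^{-1}\Xi T^{-\rm T}, \tag{13}$$

where

$$Y_n=\sqrt n(T^{-1}T^{-\rm T}-I_p)+T^{-1}CT^{-\rm T}.$$

We will establish the following claim. In case (b), it is understood conditionally on almost every value of $U$.

> *The numbers $\tau_{jk}$ converge to constants $\bar\tau_{jk}<1/\rho$. The entries $(Y_n)_{jk}$, $j\le k$, converge jointly in law to independent centred Gaussians with variances $(1+1_{j=k})\bar\tau_{jk}$.*

Put $x_j=\sqrt n(\log S_{jj}-\log r_j)$. By Lemma 1, (8) and (9),

$$x=O_p(1),\qquad x_j=o_p(1)\ \ (j\in J),\qquad \sum_jx_j=o_p(1). \tag{14}$$

Whenever $C=O_p(1)$, Lemma 1 also gives

$$Y_n=\sqrt n\operatorname{off}(S)+\operatorname{diag}(x)+C+o_p(1). \tag{15}$$

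**The claim when $\rho<1$.** Write $e_j-\epsilon_j$ as a linear combination of the errors. For $k\in J$, the coefficient of $\epsilon_k$ is $O_p(n^{-1/2})$ unless $k=j$, and

$$(\mathbb P_n\epsilon_k^4)^{1/4}\le n^{1/4}S_{kk}^{1/2}.$$

The remaining coefficients are $o_p(1)$, and $\mathbb P_n\epsilon_k^4=O_p(1)$ for $k\notin J$. Minkowski's inequality therefore gives $\hat\kappa_j\to\kappa_j$, including when $\kappa_j=\infty$.

So $w$ converges to a constant vector $\bar w$, with $\bar w_j=1$ for $j\notin J$. If $\kappa_j=\infty$, then $w_j=0$ with probability tending to one. It follows that $y$ and $C$ are $O_p(1)$.

By (14), $w_jx_j=x_j+o_p(1)$ for every $j$, and $w^{\rm T}x=o_p(1)$. If $J\ne[p]$, then $\|w\|\ge1-o_p(1)$. If $J=[p]$, then $x=o_p(1)$. In both cases $Px=o_p(1)$. Hence the diagonal of (15) equals

$$(I_p-P)y^\circ+\sqrt2PZ'+o_p(1), \tag{16}$$

where

$$y_j^\circ=y_j+w_jx_j=w_j\sqrt n\log S_{jj}+\{2-w_j^2(\hat\kappa_j-1)\}^{1/2}Z_j .$$

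By (8), $y^\circ\Rightarrow{\rm N}(0,2I_p)$, asymptotically independently of $\sqrt n\operatorname{off}(S)$ and $Z'$.

If $\bar w\ne0$, then $P$ converges to a fixed projection, so (16) converges to ${\rm N}(0,2I_p)$, independently of the off-diagonal limits. If $\bar w=0$, then $y^\circ=\sqrt2Z+o_p(1)$. The same conclusion holds, because $\sqrt2\{(I_p-P)Z+PZ'\}$ is exactly ${\rm N}(0,2I_p)$ given the data. This proves the claim with $\bar\tau_{jk}=1$.

**The claim when $\rho\ge1$.** Now $\rho^*(F)>1$, so $J=[p]$. Lemma 1 gives $H:=\sqrt n(T-I_p)=O_p(1)$, and $x=o_p(1)$.

For a fixed tuple, take expectations under $F_j$ and define

$$\beta_j=\mathsf E\,\epsilon_jg_j(\epsilon_j),\qquad \alpha_j=\mathsf Eg_j'-\beta_j,\qquad g_j^\circ(z)=g_j(z)-\mathsf Eg_j-\beta_jz .$$

Since $\mathbb P_n(e_j-\epsilon_j)^2\to0$ and the functions involved are Lipschitz, $\hat\alpha_j\to\alpha_j$. If $\alpha_j\ne0$, then also $\hat v_j\to v_j:=\mathsf Eg_j^{\circ2}/\alpha_j^2$.

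*Selection of the tuple.* For every law, the Fisher information equals the supremum of $(\mathsf Eg')^2/\mathsf Eg^2$ over $g\in C_c^1(\mathbb R)$ with $\mathsf Eg^2>0$ (Huber, 1981, Chapter 4, Theorem 4.2). Rescaling $g$ shows that $\sup_g(2\mathsf Eg'-\mathsf Eg^2)\ge\mathcal I_j$. Moreover,

$$2\alpha_j-\mathsf Eg_j^{\circ2}=2\mathsf Eg_j'-\mathsf Eg_j^2-1+(\mathsf Eg_j)^2+(\beta_j-1)^2 .$$

For any $0<a<\mathcal I_j-1$, our countable set therefore contains a function for which the left side exceeds $a$. That function has $\alpha_j>0$ and

$$v_j<(2\alpha_j-a)/\alpha_j^2\le1/a .$$

Since $\rho<\rho^*(F)$, some tuple has all $\alpha_j>0$ and

$$\bar\tau_{jk}:=\frac{v_j+v_k}{1+v_j+v_k}<\frac1\rho\qquad(j\ne k).$$

This tuple appears infinitely often in the list, so it meets the population selection conditions at some index. For almost every $U$, none of the countably many population conditions holds with equality. Given such a $U$, one fixed tuple is selected with probability tending to one.

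*Expansion of the correction.* Fix $j\ne k$, and write $g=g_j$ and $a=r_j^{-1/2}\to1$. Then $e_j=a\epsilon_j+an^{-1/2}(H\epsilon)_j$. Taylor's theorem gives

$$\sqrt n\,\mathbb P_ng(e_j)\epsilon_k=\sqrt n\,\mathbb P_ng(a\epsilon_j)\epsilon_k+a\sum_lH_{jl}\,\mathbb P_ng'(a\epsilon_j)\epsilon_l\epsilon_k+o_p(1),$$

because the remainder is at most

$$O_p(1)\,n^{-1/2}\max_i\|\epsilon^{(i)}\|\;\mathbb P_n\|\epsilon\|^2 .$$

Since $\sup_z|g'(az)-g'(z)|\to0$, the sum over $l$ is $H_{jk}\mathsf Eg'+o_p(1)$.

For $a\in[1/2,2]$, the Cauchy–Schwarz inequality gives

$$\big|\sqrt n\,\mathbb P_n\{g(a\epsilon_j)-g(\epsilon_j)\}\epsilon_k\big|^2\le|a-1|\int_{1/2}^2\big\{\sqrt n\,\mathbb P_n\epsilon_jg'(u\epsilon_j)\epsilon_k\big\}^2du .$$

The integral has bounded expectation, since the summands are centred with bounded variance. The right side is therefore $o_p(1)$.

Now use $\mathbb P_ne_je_k=0$, the identity $r_k^{1/2}e_k=\epsilon_k+n^{-1/2}(H\epsilon)_k$, and

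$$\mathbb P_n\big[\{g(e_j)-\mathbb P_ng(e_j)\}\epsilon_l\big]\to\beta_j1_{l=j}.$$

Together with the preceding estimates, they yield

$$\sqrt n\,\mathbb P_n\hat g_je_k=\sqrt n\,\mathbb P_n\{g(\epsilon_j)-\mathsf Eg\}\epsilon_k+H_{jk}\mathsf Eg'+H_{kj}\beta_j+o_p(1). \tag{17}$$

Expanding $(TST^{\rm T})_{jk}=0$ gives

$$\sqrt nS_{jk}+H_{jk}+H_{kj}=o_p(1). \tag{18}$$

Put $\xi_{jk}=\sqrt n\,\mathbb P_ng_j^\circ(\epsilon_j)\epsilon_k/\alpha_j$. Subtracting $\beta_j$ times (18) from (17) gives

$$\sqrt n\,\mathbb P_n\hat g_je_k/\hat\alpha_j=\xi_{jk}+H_{jk}+o_p(1).$$

Using (18) once more,

$$\sqrt nS_{jk}+C_{jk}=\frac{(v_j+v_k)\sqrt nS_{jk}+\xi_{jk}+\xi_{kj}}{1+v_j+v_k}+o_p(1). \tag{19}$$

Under $F_j$, the function $g_j^\circ$ is orthogonal to constants and to linear functions. By the Lindeberg theorem, the variables $\xi_{jk}$ for $j\ne k$ and $\sqrt nS_{jk}$ for $j<k$ therefore converge jointly to independent Gaussians, with variances $v_j$ and $1$ respectively. So (19) has limiting variance $\bar\tau_{jk}$, independently across pairs. By (15), the diagonal of $Y_n$ tends to zero. This proves the claim.

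**Convergence in total variation.** Condition on everything drawn before Step 3. Then $T^{-1}\Xi T^{-\rm T}$ is a Gaussian symmetric matrix whose covariance converges to a fixed nonsingular limit. Replacing that covariance by its limit changes the law of (13) by $o(1)$ in total variation.

After the replacement, (13) has density $z\mapsto\mathsf E\varphi(z-Y_n)$, where $\varphi$ is a fixed Gaussian density. By the claim, these densities converge pointwise. By Scheffé's lemma, (13) converges in total variation to the law $\nu$ with independent centred Gaussian entries of variances $(1+1_{j=k})/\rho$. In case (b), dominated convergence removes the conditioning on $U$.

Now let $W_N$ be the sample second moment matrix of $N$ standard Gaussian vectors. The matrices $\sqrt n(W_N-I_p)$ are tight. Their density at $z$ is proportional to

$$\det(I_p+z/\sqrt n)^{(N-p-1)/2}\exp\{-N\operatorname{tr}z/(2\sqrt n)\},$$

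which converges locally uniformly to $\exp\{-\rho\operatorname{tr}(z^2)/4\}$. They therefore also converge to $\nu$ in total variation.

Total variation is invariant under bijections, so $\mathrm{TV}(\Sigma^\dagger,MW_NM^{\rm T})\to0$. By rotational invariance, the final draw in Step 3 follows the conditional law of a centred Gaussian sample given its second moment matrix. Applying that draw to both matrices completes the proof. ∎

### Proof of Theorem 2(ii)

Take $\sigma=1$, and suppose that the supremum tends to zero along a subsequence. Fix $j\ne k$, and first assume $\mathcal I_j,\mathcal I_k<\infty$. Put

$$s_j=-f_j'/f_j,\qquad \Delta_{jk}=\sqrt n\,\mathbb P_ns_j(X_j)X_k .$$

Consider the model whose only nonzero coefficient is $B_{jk}=h/\sqrt n$. This regression model is differentiable in quadratic mean, since $\mathcal I_j<\infty$ and the covariate has finite variance. Its log likelihood ratio against $B=0$ is therefore

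$$h\Delta_{jk}-h^2\mathcal I_j/2+o_p(1)$$

under $B=0$ (van der Vaart, 1998, Theorem 7.2). The same holds with $j$ and $k$ exchanged. Adjoining the auxiliary randomness of $K_n$ does not change these likelihood ratios.

Let $Z_n$ be $N^{-1/2}$ times the sum of the products of coordinates $j$ and $k$ in $K_n(D_n)$. By assumption, $Z_n\Rightarrow{\rm N}(h\sqrt\rho,1)$ under either alternative, for every $h$.

Along a further subsequence, $(Z_n,\Delta_{jk},\Delta_{kj})\Rightarrow(Z,\Delta,\Delta')$ under $B=0$. Here $Z\sim{\rm N}(0,1)$. The pair $(\Delta,\Delta')$ is centred Gaussian with variances $\mathcal I_j$ and $\mathcal I_k$. Its covariance is $1$, because $\mathsf E\,\epsilon_js_j(\epsilon_j)=1$.

Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) identifies the limit under an alternative with the null limit tilted by the limiting likelihood ratio. Comparing means,

$$\mathsf E\,Z\exp(h\Delta-h^2\mathcal I_j/2)=h\sqrt\rho .$$

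Differentiating at $h=0$ gives $\mathsf EZ\Delta=\sqrt\rho$. Likewise $\mathsf EZ\Delta'=\sqrt\rho$. By the Cauchy–Schwarz inequality, for every $\lambda\in[0,1]$,

$$\rho\le\operatorname{var}\{\lambda\Delta+(1-\lambda)\Delta'\}=1+\lambda^2(\mathcal I_j-1)+(1-\lambda)^2(\mathcal I_k-1).$$

Minimising over $\lambda$ yields

$$\rho\le1+\Big(\frac1{\mathcal I_j-1}+\frac1{\mathcal I_k-1}\Big)^{-1}.$$

If only $\mathcal I_j$ is finite, the first alternative alone gives $\rho\le\mathcal I_j$, which is the same bound. If both informations are infinite, the bound is trivial. Minimising over pairs gives $\rho\le\rho^*(F)$, a contradiction. ∎

### Proof of Corollary 1

For (i), suppose first that $D_N^\dagger$ has exactly the law $\mathsf G_B^N$ given $B$. Since $\det(I_p-B)=1$, the Wishart density of $\Sigma^\dagger$ depends on $B$ only through

$$\exp\big[-N\operatorname{tr}\{(I_p-B)\Sigma^\dagger(I_p-B)^{\rm T}\}/2\big].$$

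Integrating out the trace of $\Sigma^\dagger$ shows that (4) is the conditional law of $B$ given $\Sigma^\dagger/\operatorname{tr}\Sigma^\dagger$. Hence

$$\mathsf E\{(1_{B\in\mathcal A}-q)f(q)\}=0$$

for every measurable $f$ with $|f|\le1$.

The actual joint law of $(B,D_N^\dagger)$ is within $\eta_n$ of this one in total variation, so the actual expectation is at most $2\eta_n$. Take $f(q)$ to be the sign of $\mathsf P(B\in\mathcal A\mid q)-q$ under the actual law. This proves (i).

Part (ii) follows from the definition of total variation.

For (iii), we have $Nb_n^4\to\infty$ and $Nb_n^4=o(\log N)$. The proof of Theorem 1(i) therefore applies to a Gaussian sample of size $N$, and Theorem 2(i) transfers its conclusion to $D_N^\dagger$. ∎
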